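# Worker Callbacks in Byzantine-Resilient Gradient Coding for Data Assignments with Bounded Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interactive gradient coding recovers the exact gradient from $n$ workers, $s$ of them malicious, by asking follow-up questions. We study how many distinct workers must be called back to answer them. We consider deterministic schemes and regular data assignments in which each worker shares data with at most $\Delta$ others. Our lower bounds assume that the main node cannot recompute a whole batch, that is, all samples with a given set of holders.

For replication $s+1$ and a generic MDS gradient code, the optimal number of callbacks is within a factor $2s(\Delta+1)$ of a combinatorial parameter that we call *rigidity depth*. For cyclic repetition, the optimum over all linear gradient codes is $\log_2 n+O(s^2)$, while some assignments with $\Delta<4s$ require $\Omega(n/s)$ callbacks. With replication $s+2$, the generic code needs at most $(s-1)(\Delta+1)$ callbacks, regardless of $n$. The main tool is a new list-decoding bound for generic codes with sparse generator matrices, at a radius one below the minimum distance.

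## I. Introduction

In distributed gradient descent, a main node adds up gradients computed by many workers. Gradient coding [1] replicates the samples so that the sum survives missing responses. Correcting $s$ malicious responses in the same way requires $2s+1$ copies of every sample [2].

Hofmeister et al. [3] showed that $s+u$ copies suffice for any $u\ge1$, if the main node may question the workers and compute $\lfloor s/u\rfloor$ gradients itself. They use fractional repetition, where two workers with identical data can be compared directly. Jain et al. [4] extended the approach to all regular data assignments by comparing groups of workers. Wüllner et al. [5] recently attained $\lfloor s/u\rfloor$ local computations for these assignments too, which is optimal for large datasets; see also [6].

The generalization changes who takes part in a dispute. A match in [3] has two players. A tournament in [4] has $n-s-u+2$, and one in [5] has up to $n$. Each participant must retain or recompute per-sample gradients. The communication bounds of [4], [5] are accordingly proportional to $n\log p$, where $p$ is the number of samples.

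In this work, we ask how many workers really have to be called back. At replication $s+1$, the answer depends on the global structure of the assignment. For the generic code and bounded $s$ and $\Delta$, we determine it up to a constant factor on every assignment with large batches. For cyclic repetition, we determine it up to an additive $O(s^2)$ among all linear codes. One more replica removes the dependence on global structure. Our schemes keep the local computation bound of [5]. On cyclic repetition, they also lower the communication overhead from $O(sn\log p)$ to $O(s\log p+s^3)$.

We build on several existing ideas. Matches, votes and symmetrization come from [2], [3]. Pruning a decoded list with side information was used for coded computing in [9], and we use the list-decoding theorem of [10]. Our depth parameters follow the recursion for treedepth [7], with connectivity replaced by a counting condition known from scene analysis [8] and the GM-MDS theorem [11], [12]. The use of field derivations goes back to the study of algebraic matroids [13].

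## II. Problem Setting

*Notation.* Let $[n]=\{1,\dots,n\}$. For $U\subseteq[n]$, the space $\mathbb F^U$ consists of the vectors in $\mathbb F^n$ supported on $U$. The $j$-th unit vector is $\boldsymbol\delta_j$. Proofs omitted from the main text are in the appendix.

An *input* $G$ consists of $p$ partial gradients in $\mathbb F^d$, one per sample. The main node wants their sum $\mathbf g$. Each sample is held by exactly $\rho=s+u$ workers, where $1\le u\le s$, and each worker holds some sample.

A *batch* is a maximal set of samples with the same holders. Batch $i$ has holder set $N_i$, and its partial gradients sum to $\gamma_i$. It is *inside* $U$ if $N_i\subseteq U$. Each worker holds at most $b$ batches and shares samples with at most $\Delta$ other workers, its *neighbors*.

We use the framework of [3], [4]. Every worker first sends one vector in $\mathbb F^d$. These initial responses form a *gradient code*: the honest responses of any $n-s$ workers determine $\mathbf g$. The main node then runs a finite deterministic protocol in which it questions workers and computes at most $c$ partial gradients locally. It must output $\mathbf g$ whenever at most $s$ workers are malicious. The communication overhead $\kappa$ is the worst-case number of symbols that workers send after their initial responses.

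**Definition 1 (Callbacks).** The *callback number* $\nu$ is the worst-case number of distinct workers that are questioned after their initial responses.

Local computations could replace all callbacks if $c$ were unrestricted. Our lower bounds therefore assume *large batches*, meaning that every batch has more than $c$ samples. The schemes do not need this assumption.

We write the code of [4] in the parity-check form of [5]. Take $\mathbf H\in\mathbb F^{(\rho-1)\times n}$ in which any $\rho-1$ columns are independent. Take a further row $\mathbf a$ such that any $\rho$ columns of the stacked matrix are independent. Let $\mathbf w_i\in\mathbb F^{N_i}$ be the solution of
$$\mathbf H\mathbf w_i=\mathbf 0,\qquad \mathbf a\mathbf w_i=1 .$$
Worker $j$ sends $\sum_i w_{i,j}\gamma_i$. We call this an *MDS gradient code*. It is *generic* if $\mathbb F\in\{\mathbb R,\mathbb C\}$ and the entries of $\mathbf H$ and $\mathbf a$ are algebraically independent over $\mathbb Q$. Remark 1 treats finite fields. We put
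$$C_U=\operatorname{span}\{\mathbf w_i: N_i\subseteq U\}.$$

**Definition 2.** Let $\rho=s+1$, and let $T$ be a nonempty union of holder sets.

- $T$ is *connected* if any two batches inside $T$ are joined by a sequence of batches inside $T$ in which consecutive batches share a holder.
- $T$ is *chained* if the same holds with consecutive batches sharing $s$ holders.
- $T$ is *rigid* if there are $|T|-s$ batches inside $T$ such that any $k\ge1$ of them have at least $k+s$ holders in total.

**Definition 3 (Depth).** Let $\mathcal F$ be one of these three families. Put $D(U)=1$ if $U$ contains no member of $\mathcal F$. Otherwise, put
$$D(U)=\max_{T\in\mathcal F,\;T\subseteq U}\Big(1+\min_{v\in T}D(T\setminus\{v\})\Big).\tag{1}$$
This defines $D_{\rm con}$, $D_{\rm ch}$ and the *rigidity depth* $D_{\rm rig}$. We omit the argument when $U=[n]$.

Each depth is monotone in $U$. For $s=1$, all three equal the treedepth of the graph whose edges are the holder sets.

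**Lemma 1.** Let $\rho=s+1$. Then $2\le D_{\rm ch}\le D_{\rm rig}\le D_{\rm con}$. For the generic code, a set $T$ with $|T|>s$ is rigid if and only if $\dim C_T=|T|-s$, that is, $C_T=\ker\mathbf H\cap\mathbb F^T$.

## III. Scheme Construction

We start with an example with $s=u=1$. Eight workers sit on a cycle. Worker $j$ holds batches $j-1$ and $j$, modulo 8, and sends $\gamma_{j-1}+\gamma_j$. The alternating sum of honest responses is zero.

Suppose this check fails. The main node asks workers 8 and 4 for their batch sums. If neither contradicts its own initial response, the check splits into one for workers $1,2,3$ and one for workers $5,6,7$. At least one of these fails, say the first. The main node calls back worker 2, and then whichever of workers 1 and 3 is inconsistent with its neighbors' reports. That worker must contradict itself or a neighbor, and a pairwise match settles the latter case. This takes four callbacks, whereas the tournament of [4] involves all eight workers.

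The following theorem summarizes the general schemes.

**Theorem 1.** For every regular data assignment and the generic code, there are schemes with

1. $\nu\le(\Delta+1)\big(\lceil s/(u-1)\rceil-1\big)$, if $u\ge2$;
2. $\nu\le D_{\rm con}+(s-1)(\Delta+1)$, if $u=1$;
3. $\nu\le s(\Delta+1)(D_{\rm rig}+2)$, if $u=1$.

Each has $c\le\lfloor s/u\rfloor$ and $\kappa\le b\nu+s(2\lceil\log_2p\rceil+\rho)$. For $s=1$, part 2 holds for every MDS gradient code.

### A. Reduction to Scalars

Any $s$ columns of $\mathbf H$ are independent. Each set of $s$ workers therefore supports at most one error pattern with the observed syndrome, so there are finitely many candidate patterns. The main node picks $\alpha\in\mathbb F$ such that $(1,\alpha,\dots,\alpha^{d-1})$ has nonzero dot product with every nonzero worker error in every candidate. All further questions concern dot products with this vector.

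This projection preserves the set of erroneous responses. We may thus assume $d=1$ and write the received word as
$$\tilde{\mathbf z}=\sum_i\gamma_i\mathbf w_i+\mathbf e,\qquad \operatorname{wt}(\mathbf e)\le s .$$
It suffices to find $\mathbf e$, since erasing its support allows decoding in all $d$ coordinates. If $\mathbf H\tilde{\mathbf z}=\mathbf 0$, then $\mathbf e=\mathbf 0$. From now on we assume $\mathbf H\tilde{\mathbf z}\neq\mathbf 0$.

### B. Matches and Audits

When first called back, a worker reports the sum of each of its batches. A worker is *exposed* once it is known to be malicious.

Two unexposed workers with different reports for a batch can play the match of [3]. Repeatedly halving the batch yields a sample on which their stated or implied values differ. If $u=1$, the main node computes this partial gradient and exposes at least one of the two.

If $u\ge2$, the main node first asks the other unexposed holders for their values. At least $u$ holders are honest, so a value with fewer than $u$ supporters is false and exposes its supporters. If there is no such value, a local computation exposes at least $u$ workers.

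Over the whole protocol, there are thus at most $s$ matches and $\lfloor s/u\rfloor$ local computations. Each match costs at most $2\lceil\log_2p\rceil+\rho$ symbols. Our schemes use only reports and matches, which proves the bounds on $c$ and $\kappa$.

To *audit* worker $j$, the main node calls back $j$ and its neighbors. For each batch of $j$, it runs matches until the unexposed holders agree. One of them is honest, so their common report is correct. An audit costs at most $\Delta+1$ callbacks and reveals $e_j$ together with the true sums of all batches of $j$.

### C. Pruning a List of Errors

We use the following theorem of Brakensiek, Gopi and Makam [10, Theorem 1.12], applied to a generic matrix.

**Lemma 2 ([10]).** For generic $\mathbf H$ and $L\ge1$, any $L+1$ distinct vectors with the same syndrome have total weight greater than $L(\rho-1)$.

Given a list of $L$ candidates that contains $\mathbf e$, the main node finds $\mathbf e$ with at most $L-1$ audits. It repeatedly audits a position where two remaining candidates differ.

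*Proof of Theorem 1, part 1.* Let $L=\lceil s/(u-1)\rceil$. Then $(L+1)s\le L(s+u-1)$. By Lemma 2, at most $L$ vectors of weight at most $s$ have the observed syndrome. ∎

For $u=1$, this argument fails, because *every* set of $s$ workers explains the syndrome. It applies again once one malicious worker is known.

**Lemma 3.** Let $u=1$. After a worker has been exposed, $s-1$ audits suffice to recover $\mathbf g$.

*Proof.* If $s=1$, erase that worker. Otherwise, audit the exposed worker $j$. The vector $\mathbf e-e_j\boldsymbol\delta_j$ has a known syndrome and weight at most $s-1$. Lemma 2 with $L=s-1$ leaves at most $s-1$ candidates for it, so $s-2$ further audits suffice. ∎

It remains to expose one worker. We give two methods.

### D. Tracing a Failed Check

*Proof of Theorem 1, part 2.* Fix a row $\mathbf h$ of $\mathbf H$ with $\mathbf h\tilde{\mathbf z}\ne0$. The main node calls back one worker at a time. A worker whose reports contradict its initial response is exposed. If two reports conflict, a match exposes a worker. Suppose neither has happened so far.

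Let $U$ be the set of workers not yet called back. Using the reported sums $\tilde\gamma_i$, define
$$\mathbf y=\tilde{\mathbf z}-\sum_{i:\,N_i\not\subseteq U}\tilde\gamma_i\mathbf w_i\in\mathbb F^U .$$
The batches inside $U$ divide $U$ into components, each a singleton or a connected set. The main node maintains a component $T$ with $\sum_{j\in T}h_jy_j\ne0$. One exists at the start.

If $T$ is connected, the main node calls back some $v\in T$ with $D_{\rm con}(T\setminus\{v\})\le D_{\rm con}(T)-1$, which exists by (1). If $T$ is a singleton, it calls back its only member $v$.

The newly subtracted vectors $\mathbf w_i$ are supported on $T$ and satisfy $\mathbf h\mathbf w_i=0$. Hence the sum over $T$ is unchanged. Unless a worker is exposed, $y_v$ becomes zero, so some component of $T\setminus\{v\}$ has a nonzero sum and becomes the new $T$. This is impossible for a singleton. A worker is therefore exposed within $D_{\rm con}$ callbacks, and Lemma 3 finishes the protocol.

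For $s=1$, this procedure can be run on any coordinate with a nonzero syndrome, and it does not use genericity. ∎

### E. Descending Through Rigid Sets

The previous method uses a single check. Using all checks of $C_U$ can be much better. Let $u=1$.

A *block* of $U$ is a maximal set $K\subseteq U$ whose unit vectors span a space of dimension $s$ in $\mathbb F^U/C_U$. Since $C_U\subseteq\ker\mathbf H$, any $s$ unit vectors are independent in this quotient. Hence every $s$-subset of $U$ lies in exactly one block, and distinct blocks share fewer than $s$ workers. Every holder set contained in $U$ also lies in exactly one block.

The next lemma is our main technical result. Its second part shows that the possibly very numerous errors of weight $s$ are confined to a few blocks.

**Lemma 4.** Let $u=1$, let the code be generic, and let $U\subseteq[n]$.

(a) Every block of $U$ with more than $s$ workers is rigid.

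(b) Let $\mathbf y\in\mathbb F^U$, and suppose that $\mathbf y+C_U$ contains no vector of weight less than $s$. Then $\mathbf y\in\mathbb F^K+C_U$ for at most $s$ blocks $K$ of $U$.

*Proof of Theorem 1, part 3.* The main node performs audits until a worker is exposed, either in a match or by finding $e_j\neq0$. It then applies Lemma 3.

By Lemma 2, at most $s-1$ vectors of weight less than $s$ have the observed nonzero syndrome. For $s=1$ there are none. The main node first audits one position in the support of each.

Let $U$ denote the current set of unaudited workers, and suppose that nobody is exposed. Then $\mathbf e\in\mathbb F^U$. The sums of all batches not inside $U$ are known, so the main node knows the coset $\mathbf e+C_U$. By the choice of the first audits, this coset contains no vector of weight less than $s$.

Call a block $K$ of $U$ *suspect* if $\mathbf e\in\mathbb F^K+C_U$. The block containing the support of $\mathbf e$ is suspect. By Lemma 4(b), there are at most $s$ suspect blocks.

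In each round, the main node audits one worker $v_K$ in each suspect block $K$. If $|K|=s$, the choice is arbitrary. Otherwise, $K$ is rigid by Lemma 4(a), and $v_K$ is chosen with
$$D_{\rm rig}(K\setminus\{v_K\})\le D_{\rm rig}(K)-1 .$$

Suppose the round exposes nobody. Let $U'$ be the new unaudited set, and let $K'$ be a suspect block of $U'$. Since $C_{U'}\subseteq C_U$, the unit vectors of $K'$ also span dimension $s$ modulo $C_U$. Thus $K'$ lies in a block $K$ of $U$. This block was suspect, because
$$\mathbf e\in\mathbb F^{K'}+C_{U'}\subseteq\mathbb F^K+C_U .$$
Consequently $K'\subseteq K\setminus\{v_K\}$, which also forces $|K|>s$.

The largest depth of a suspect block therefore decreases in every round that exposes nobody. It starts at no more than $D_{\rm rig}$ and is always positive. A worker is thus exposed within $D_{\rm rig}$ rounds. The total number of audits is at most $(s-1)+sD_{\rm rig}+(s-1)$. ∎

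**Remark 1.** For a fixed assignment, the algebraic conclusions of Lemmas 1, 2 and 4 are universal first-order statements about the entries of $\mathbf H$ and $\mathbf a$. They hold at a generic complex point. By quantifier elimination for algebraically closed fields, they hold over any field wherever a certain nonzero integer polynomial does not vanish. Our results for the generic code therefore also hold for suitable codes over all sufficiently large prime fields.

## IV. Analysis and Discussion

We now prove lower bounds and evaluate them on specific assignments. The bounds allow a called-back worker to send arbitrarily much information.

### A. Optimality of the Number of Callbacks

**Theorem 2.** Let $\rho=s+1$, and assume large batches.

1. Every scheme that uses the generic code has $\nu\ge D_{\rm rig}$.
2. Every scheme whose gradient code is linear, or is an arbitrary gradient code over a finite field, has $\nu\ge D_{\rm ch}$.

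In particular, if every batch has more than $s$ samples, the smallest callback number $\nu^\star$ for the generic code with $c\le s$ satisfies
$$D_{\rm rig}\le\nu^\star\le 2s(\Delta+1)\,D_{\rm rig}.$$

The proof uses the following property. Fix all partial gradients but one, and let $j$ be a holder of the remaining sample. The response of $j$ is an injective function of that partial gradient. Otherwise, two inputs with different sums would give equal responses outside the $s$ other holders. By linearity or finiteness, this function is a bijection of $\mathbb F^d$. We can thus *correct* worker $j$ using any one of its samples, meaning that we change that partial gradient until the honest response of $j$ equals the received one.

For fixed received responses, let $\operatorname{err}(G)$ be the set of workers whose honest response under $G$ differs from the received one.

**Lemma 5.** Let $T$ be rigid in the setting of part 1, or chained in the setting of part 2. Suppose $\operatorname{err}(G)\subseteq T$ and $v\in N_i\subseteq T$. Mark any one sample in each batch inside $T$. By changing only the marked partial gradients, we can obtain an input $G'$ with $\operatorname{err}(G')\subseteq N_i\setminus\{v\}$.

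*Proof.* Such changes do not affect workers outside $T$.

Suppose $T$ is rigid. The columns of $\mathbf H$ indexed by $N_i\setminus\{v\}$ form a basis of $\mathbb F^s$. In each coordinate, the error is therefore congruent modulo $\ker\mathbf H\cap\mathbb F^T$ to a vector supported on $N_i\setminus\{v\}$. By Lemma 1, this subspace is $C_T$, so the marked samples can realize the difference.

Suppose $T$ is chained. Order its batches, starting with $i$, so that each later batch introduces at most one new worker. Go through the later batches in reverse order, using each to correct the worker it introduces, if any. That worker holds no earlier batch and so stays correct. Finally, use batch $i$ to correct $v$. ∎

*Proof of Theorem 2.* Let $\mathcal F$ be the relevant family and $D$ its depth. For $T\in\mathcal F$, write $\operatorname{val}(T)=1+\min_{v\in T}D(T\setminus\{v\})$. We treat simultaneous requests one after another. In every use of Lemma 5, we mark samples that have not been computed locally.

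*Initial responses.* Choose $T\in\mathcal F$ with $\operatorname{val}(T)=D([n])$. Take two inputs $G$ and $\bar G$ that differ in one sample of a batch inside $T$. Let one holder of that sample respond according to $\bar G$, and all other workers according to $G$. Both error sets have size at most $s$. Hence no input has an empty error set, since its sum would have to equal the sums of both $G$ and $\bar G$.

*An obstacle to stopping.* Suppose all later answers and local computations agree with an input $G$ such that $\operatorname{err}(G)\subseteq N_i\setminus\{v\}$, where $v\in N_i$. Suppose also that no worker of $N_i\setminus\{v\}$ has been called back. Pick $j\in\operatorname{err}(G)$ and correct it using an uncomputed sample of batch $i$. The resulting input $G'$ has a different sum, and workers outside $N_i$ see no change. The transcript is explained both by $G$ with malicious set $N_i\setminus\{v\}$ and by $G'$ with malicious set $N_i\setminus\{j\}$. So the main node cannot stop.

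*The attack.* The adversary maintains an input $G$ and a set $T\in\mathcal F$ such that, after $t$ callbacks:

- all later answers and local computations so far agree with $G$;
- $\operatorname{err}(G)\subseteq T$ and $|\operatorname{err}(G)|\le s$;
- no worker of $T$ has been called back;
- $t+\operatorname{val}(T)\ge D([n])$.

The transcript then belongs to a legitimate execution. At most $c$ samples have been computed, so every batch has an uncomputed sample. By Lemma 5 and the obstacle above, the main node cannot stop in this state. All requests are answered according to $G$ until some $v\in T$ is called back.

If $T\setminus\{v\}$ contains a member of $\mathcal F$, choose such a member $T'$ with
$$\operatorname{val}(T')=D(T\setminus\{v\})\ge\operatorname{val}(T)-1 .$$
Before answering, apply Lemma 5 in $T$ to move the errors to a batch inside $T'$. Earlier answers are unaffected, and the invariant holds with $T'$.

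Otherwise, $\operatorname{val}(T)=2$, so at least $D([n])-2$ workers were called back before $v$. Choose a batch $i$ with $v\in N_i\subseteq T$, move the errors to $N_i\setminus\{v\}$, and keep the resulting input for the rest of the execution. The main node cannot stop until it calls back a second worker of $N_i$. This makes at least $D([n])$ callbacks. ∎

Some restriction on the overlap is needed in Theorem 1, part 1. Without one, the number of workers in a tournament of [4] is unavoidable for that paper's code.

**Theorem 3.** Let $1\le u\le s$, let every $\rho$-subset of $[n]$ be a holder set, and assume large batches. Every scheme that uses an MDS gradient code has $\nu\ge n-\rho+2$.

### B. Figures of Merit

**Corollary 1.** Let $\rho=s+1$, $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $c\le s$, and let every batch have more than $s$ samples. Let $\nu_{\min}$ be the smallest callback number over all linear gradient codes and all protocols.

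(a) For $s=1$, $\nu_{\min}$ equals the treedepth of the graph of holder sets.

(b) For cyclic repetition, where $N_i=\{i,\dots,i+s\}$ modulo $n$ and $n\ge s+2$,
$$0\le \nu_{\min}-\Big(3+\Big\lfloor\log_2\frac{n-1}{s+1}\Big\rfloor\Big)\le(s-1)(2s+1).$$

(c) For every $s\ge2$ and infinitely many $n$, there is an assignment with $\Delta<4s$ and $\nu_{\min}=\Omega(n/s)$. After each batch is given one suitable extra holder, fewer than $4s^2$ callbacks suffice.

(d) For every $s\ge3$ and infinitely many $n$, there is an assignment with $D_{\rm con}=\Omega_s(n)$ but $D_{\rm rig}=2$ and $\nu_{\min}\le4s(2s+1)$.

Part (d) shows that ordinary connectivity gives the wrong parameter when several workers are malicious.

These results also bound the communication overhead. For cyclic repetition, $b=\rho$ and $n\le p$, so Theorem 1 gives $\kappa=O(s\log p+s^3)$ for every $u$. Conversely, each called-back worker sends at least one symbol, so $\kappa\ge\nu$. The assignments in part (c) therefore need $\kappa=\Omega(n/s)$ at replication $s+1$. With the extra replica, $O(s\log p+s^3)$ symbols suffice.

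We have not optimized the field size or the main node's running time; the schemes use exhaustive searches. For $s\geq2$, it remains open how much a specially designed code can gain over the generic code when $D_{\rm ch}$ is far below $D_{\rm rig}$. Other open questions are whether Lemma 4(b) holds for Reed–Solomon codes with generic evaluation points, and how many callbacks bounded-error randomized schemes need.

## Appendix

### A. Proof of Lemma 1

Every holder set is chained, so $D_{\rm ch}\ge2$. Order the batches of a chained set $T$ so that each one after the first introduces at most one new worker. Keep the first batch and those that do introduce a worker. These $|T|-s$ batches show that $T$ is rigid.

The batches that witness rigidity cover $T$. If they split into two nonempty families with no common holder, then $|T|\ge(|T|-s)+2s$, which is impossible. So rigid sets are connected. The inequalities between the depths follow from (1) by induction.

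The space $\ker\mathbf H\cap\mathbb F^X$ has dimension $|X|-s$ whenever $|X|\ge s$. Thus any $k$ independent vectors $\mathbf w_i$ involve at least $k+s$ workers. If $\dim C_T=|T|-s$, a basis chosen among the $\mathbf w_i$ therefore witnesses rigidity.

For the converse, we use the GM-MDS theorem [11], [12] in the following form. Suppose $k$ subsets of a set of size $k+s$ are such that any $\ell\ge1$ of them cover at least $\ell+s$ elements. Then some $[k+s,k]$ MDS code over $\mathbb C$ has a basis whose vectors are supported on the respective subsets.

Apply this to the batches that witness the rigidity of $T$. Up to scaling, the entries of each $\mathbf w_i$ are signed $s\times s$ minors of $\mathbf H$. These vectors of minors are independent when the columns indexed by $T$ are specialized to a parity-check matrix of that MDS code. They are therefore independent for generic $\mathbf H$. ∎

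### B. Proof of Lemma 4

Choose a set $B$ of batches inside $U$ such that $(\mathbf w_i)_{i\in B}$ is a basis of $C_U$. For $i\in B$, let $K_i$ be the block containing $N_i$.

*Step 1: Perturbing one coefficient.* A derivation of $\mathbb F$ is an additive map $\partial:\mathbb F\to\mathbb F$ satisfying the product rule. We apply it entrywise, so it maps each $\mathbb F^X$ into itself. We claim that for every $i\in B$ and $j\in N_i$, there is a derivation $\partial_{ij}$ with
$$\partial_{ij}\Big(\sum_{l\in B}\lambda_l\mathbf w_l\Big)\in\lambda_i\boldsymbol\delta_j+C_U\qquad\text{for all coefficients }\lambda_l\in\mathbb F.\tag{2}$$

Since the $\mathbf w_l$ are independent, there is a matrix $\mathbf M\in\mathbb F^{s\times n}$ with $\mathbf M\mathbf w_i=-\mathbf H\boldsymbol\delta_j$ and $\mathbf M\mathbf w_l=\mathbf 0$ for $l\in B\setminus\{i\}$. In characteristic zero, a derivation can be prescribed arbitrarily on algebraically independent elements and extended to the whole field. Choose $\partial_{ij}$ with $\partial_{ij}\mathbf H=\mathbf M$.

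Differentiating $\mathbf H\mathbf w_l=\mathbf 0$ gives
$$\mathbf H(\partial_{ij}\mathbf w_i-\boldsymbol\delta_j)=\mathbf 0,\qquad \mathbf H\,\partial_{ij}\mathbf w_l=\mathbf 0\quad(l\in B\setminus\{i\}).$$
The space $\ker\mathbf H\cap\mathbb F^{N_l}$ is spanned by $\mathbf w_l$. Hence $\partial_{ij}\mathbf w_i-\boldsymbol\delta_j$ and the other vectors $\partial_{ij}\mathbf w_l$ lie in $C_U$. The product rule gives (2).

*Step 2: Part (a).* Let $\mathbf x=\sum_{l\in B}\lambda_l\mathbf w_l$ be supported on a block $K$, and suppose $\lambda_i\ne0$. For $j\in N_i$, we have $\partial_{ij}\mathbf x\in\mathbb F^K$, so (2) gives $\boldsymbol\delta_j\in\mathbb F^K+C_U$. By the maximality of $K$, this means $j\in K$. Thus $\mathbf x$ uses only batches inside $K$, and $C_U\cap\mathbb F^K=C_K$. By the definition of a block, this space has dimension $|K|-s$. Lemma 1 now proves (a).

*Step 3: Passing to hyperplanes.* For part (b), let $\mathcal K$ be the set of blocks $K$ with $\mathbf y\in\mathbb F^K+C_U$. Suppose that $|\mathcal K|>s$.

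Let $V=\mathbb F^U/C_U$. For every block $K$, let $E_K$ be the $s$-dimensional image of $\mathbb F^K$ in $V$. Consider the finitely many spaces $E_K+\langle x\rangle$, where $x$ is the image of $\mathbf y$ or of a unit vector. Each has dimension at most $s+1$. As $\mathbb F$ is infinite, some linear map $\pi:V\to\mathbb F^{s+1}$ is injective on all of them. It is surjective because there are at least two blocks.

Let $\Phi$ be the $(s+1)$-dimensional space of linear functionals on $\mathbb F^U$ that factor through $\pi$. Each $\pi(E_K)$ is a hyperplane. Up to scaling, there is thus a unique nonzero $f_K\in\Phi$ that vanishes on $\mathbb F^K$. By the choice of $\pi$, for $j\in U$,
$$f_K(\boldsymbol\delta_j)=0\iff j\in K,\qquad f_K(\mathbf y)=0\iff K\in\mathcal K.\tag{3}$$

Since $\mathbf y\notin C_U$, its image under $\pi$ is nonzero. The functionals $f_K$ with $K\in\mathcal K$ therefore lie in a space of dimension $s$ and are dependent. Let $k$ be the smallest size of a dependent subfamily of $\mathcal K$, and call a dependent subfamily of that size a *circuit*. By (3), no two of the functionals are proportional, so $k\ge3$. A circuit $\mathcal L$ has, up to scaling, a unique relation
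$$\sum_{K\in\mathcal L}\mu_Kf_K=0,\tag{4}$$
and every $\mu_K$ in it is nonzero.

*Step 4: Comparing representations.* For each $K\in\mathcal K$, fix a representation
$$\mathbf y=\mathbf e_K+\sum_{i\in B}\lambda_{K,i}\mathbf w_i,\qquad \mathbf e_K\in\mathbb F^K.\tag{5}$$
We claim that for every circuit $\mathcal L$ and every $i\in B$, the coefficient $\lambda_{K,i}$ is the same for all $K\in\mathcal L\setminus\{K_i\}$.

Let $j\in N_i$. Apply $\partial_{ij}$ and then $f_K$ to (5). Since $f_K$ vanishes on $\mathbb F^K+C_U$, equation (2) gives
$$f_K(\partial_{ij}\mathbf y)=\lambda_{K,i}f_K(\boldsymbol\delta_j).$$
Multiply by $\mu_K$ and sum over $K\in\mathcal L$. The left side vanishes by (4). Hence the functional $\sum_{K}\mu_K\lambda_{K,i}f_K$ vanishes on $\mathbb F^{N_i}$, whose image in $V$ is $E_{K_i}$. For some $\beta\in\mathbb F$, we thus have
$$\sum_{K\in\mathcal L}\mu_K\lambda_{K,i}f_K=\beta f_{K_i}.\tag{6}$$

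If $K_i\in\mathcal L$ or $\beta=0$, then (6) is a relation on $\mathcal L$. It is a multiple of (4), which proves the claim in this case.

Otherwise, $f_{K_i}$ lies in the $(k-1)$-dimensional span of the functionals of $\mathcal L$. Then $K_i\in\mathcal K$ by (3), and replacing any member of $\mathcal L$ by $K_i$ gives another circuit. By the first case, $\lambda_{K,i}$ is constant on any $k-1$ members of $\mathcal L$. As $k\ge3$, it is constant on $\mathcal L$. This proves the claim.

*Step 5: A vector of small weight.* Fix a circuit $\mathcal L$, and let $\lambda_i$ be the common value given by the claim. For each $K\in\mathcal L$,
$$\mathbf y-\sum_{i\in B}\lambda_i\mathbf w_i=\mathbf e_K+\sum_{i\in B:\,K_i=K}(\lambda_{K,i}-\lambda_i)\mathbf w_i\in\mathbb F^K .$$
The left side does not depend on $K$. It is therefore supported on the intersection of two distinct blocks and has weight less than $s$. It also lies in $\mathbf y+C_U$, which contradicts the hypothesis. ∎

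### C. Proof of Theorem 3

The adversary uses one coordinate and keeps all others zero. Partition $N_1$ into sets $S_1$ and $S_2$ of sizes $s$ and $u\le s$. Write $\mathbf w_1=\mathbf e_1-\mathbf e_2$ with $\mathbf e_k\in\mathbb F^{S_k}$. The received word is $\tilde{\mathbf z}=\mathbf e_1$.

The adversary maintains an input $G$, initially zero, and answers all requests according to it. Let $\mathbf z(G)$ denote its codeword. Before answering for a newly called worker $v$, the adversary corrects $v$. It uses an uncomputed sample held only by $v$ and by workers not yet called back. A batch with such holders exists for each of the first $n-\rho+1$ callbacks.

Consider any moment with at most $n-\rho+1$ callbacks, and let $U$ be the set of remaining workers. The vector $\mathbf y=\tilde{\mathbf z}-\mathbf z(G)$ is supported on $U$ and has the same syndrome as $\mathbf e_1$ and $\mathbf e_2$. For $k=1,2$, we thus have
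$$\mathbf y-\mathbf e_k\in\ker\mathbf H\cap\mathbb F^{U\cup S_k}=C_{U\cup S_k}.$$
The equality holds because an MDS code is spanned by its words of minimum weight and every $\rho$-set is a holder set.

Changing uncomputed samples of batches inside $U\cup S_k$ now gives an input $G_k$ with $\tilde{\mathbf z}=\mathbf z(G_k)+\mathbf e_k$. This input explains the whole transcript with malicious set $S_k$. By induction over the requests, the transcript always belongs to a legitimate execution, so uncomputed samples remain available. The sums of $G_1$ and $G_2$ differ by $\mathbf a\mathbf w_1=1$, so the main node cannot stop. ∎

### D. Proof of Corollary 1

(a) For $s=1$, chained and connected sets coincide. Apply part 2 of Theorems 1 and 2.

(b) The connected sets are $[n]$ and the cyclic intervals of length at least $s+1$. All of them are chained, so $D_{\rm ch}=D_{\rm con}$. Let $f(m)$ be the depth of an interval of length $m<n$. Then $f(m)=1$ for $m\le s$. For $m>s$, deleting a middle worker is optimal, so
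$$f(m)=1+f(\lfloor m/2\rfloor)=2+\Big\lfloor\log_2\frac{m}{s+1}\Big\rfloor .$$
The depth of $[n]$ is $1+f(n-1)$. Apply the same two bounds with $\Delta\le2s$.

For (c) and (d), we use regular expander graphs of fixed degree. Their balanced separators have linear size, and hence their treedepth is linear in the number of vertices.

(c) Take a cubic expander $\Gamma$ and replace each vertex by $s$ workers. For each edge $xy$, list the workers of $x$ followed by those of $y$. Use the $s$ windows of length $s+1$ in this list as holder sets. Then $\Delta\le4s-1$ and $b\le3s$.

Consecutive windows share $s$ workers, and the first and last windows contain all workers of $x$ and of $y$, respectively. The workers of any connected set of at least two vertices thus form a chained set. Deleting one worker affects only one vertex. By induction in (1), $D_{\rm ch}$ is at least the treedepth of $\Gamma$, which is $\Omega(n/s)$.

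Now add to each window another worker from the same list. This preserves the bounds on $\Delta$ and $b$. Theorem 1, part 1, with $u=2$ gives $\nu\le4s(s-1)$.

(d) Take a simple $(s+1)$-regular expander $\Gamma$. Let its vertices be the batches and its edges the workers, each holding its two endpoints. Then $\Delta=2s$. Deleting a worker removes at most two batches. By induction, $D_{\rm con}$ is at least half the treedepth of $\Gamma$.

Suppose $k\ge2$ batches witness the rigidity of a set, and let them span $m$ edges. They have exactly $k+s$ holders, so $(s+1)k-m=k+s$, that is, $m=s(k-1)$. The bound $m\le\binom k2$ gives $k\ge2s$. The bound $m\le(s+1)k/2$ gives $k\le 2s/(s-1)\le3$. These are incompatible for $s\ge3$. The only rigid sets are therefore single holder sets, and $D_{\rm rig}=2$. Theorem 1, part 3, completes the proof. ∎
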